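# Matrix-Completion Alpha Tests under Heterogeneous Missing Data: A Counterexample and a Sharp Bound on Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giglio, Liao and Xiu (2021) test fund alphas in an unbalanced panel by following nuclear-norm matrix completion with one round of least squares. They conjecture that their false discovery rate (FDR) guarantee extends to heterogeneous missing data. We disprove the conjecture with a one-factor example in which the false discovery proportion tends to one.

We then determine how far the guarantee extends, in a Gaussian model with latent factors only, independent errors, and $T\log N\ll N\le T^C$. The loadings and reporting probabilities define a number $\rho\in[0,1]$. Consider $k\le\log N$ rounds, started from any root-$T$ consistent loadings. If $\rho^{4k+2}\log N\to\infty$, the FDR is at least $1/2-o(1)$ under zero risk premia and a sparse law for the alphas. If $\rho^{4k-2}\log N\to0$ and the number of strong alphas grows, the FDR is controlled. When reporting probabilities are bounded below, the original procedure tolerates entrywise deviations of $o((\log N)^{-1/6})$ from a constant and $o((\log N)^{-1/4})$ from product form. Neither exponent can be improved.

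## 1 Introduction

Hedge funds report returns in different months, and some of the factors behind those returns are unobserved. Giglio, Liao and Xiu (2021), henceforth GLX, address both difficulties with matrix completion. They fit a low-rank matrix to the demeaned returns. To undo the shrinkage, they then run one set of cross-sectional regressions and one set of time-series regressions, a pair that we call a *round*. The resulting t-statistics go into the Benjamini–Hochberg (B-H) procedure.

Their theory for latent factors requires every fund-month to be observed with the same probability. Following Assumption A.5 of their Internet Appendix, they conjecture that this requirement can be dropped and pose the matter as an open question.

We answer the question in a Gaussian model with latent factors only, independent errors, and $T\log N\ll N\le T^C$. There are three findings.

First, the conjecture is false. Let one cohort of funds report with probability $3/4$ and another with probability $1/4$, and let them exchange these rates for the last quarter of the sample. With loadings $\pm1$ and few skilled funds, the false discovery proportion (FDP) of the GLX procedure tends to one. Fund-by-fund demeaning causes this failure. When the risk premium is nonzero, the nuclear-norm shrinkage causes it as well, even if expected returns are known.

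Second, for each design we locate the required number of rounds to within one. One spectral quantity $\rho$ governs both the lower bound and the upper bound, for any root-$T$ consistent starting loadings. If $\rho$ stays away from zero and one, the threshold is
$$
k^*=\frac{\log\log N}{4\log(1/\rho)}.
$$
No fixed number of rounds then suffices, even starting from the true loadings.

Third, we find how much heterogeneity the original procedure can bear when probabilities are bounded below. It remains valid if they are a fund effect times a date effect. The tolerable entrywise deviation has critical order $(\log N)^{-1/4}$ around such patterns and $(\log N)^{-1/6}$ around a constant.

These lower bounds concern the GLX estimator and its iterates. They do not rule out other procedures.

The closest work gives sufficient conditions for one round to be enough. Chernozhukov et al. (2023) allow probabilities that vary along one dimension of the panel, or observation dates that are nearly common to all units. Choi et al. (2024) allow unit-specific probabilities and reweight the first stage. Chen et al. (2019) and Xia and Yuan (2021) debias explicitly under uniform sampling, and Jin et al. (2021) study EM iterations under random missingness. More general patterns are handled with other estimators by Bai and Ng (2021), Xiong and Pelger (2023), Choi and Yuan (2024), and Su and Wang (2025). We know of no earlier lower bound on the number of rounds needed for inference, or on the heterogeneity that one round can absorb.

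Several ingredients are borrowed. The factor $\rho^{2k-1}$ below is the classical rate for alternating projections (Kayalar and Weinert, 1988), which also underlie iterated demeaning (Gaure, 2013). Salakhutdinov and Srebro (2010) show that nonuniform sampling harms nuclear-norm regularization. Liu and Shao (2014) and Roquain and Verzelen (2022) show how sensitive B-H is to small errors in the null distribution. Our first-stage analysis uses the certificate method of Candès and Recht (2009) and Candès and Plan (2010).

## 2 Asymptotic Theory

We first fix notation. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product. For an array $x$ with $n$ rows $x_i'$, put
$$
|x|_1=\frac1n\sum_i\|x_i\|,\qquad |x|_2^2=\frac1n\sum_i\|x_i\|^2,\qquad |x|_\infty=\max_i\|x_i\|.
$$
Let $\mathbb M=I_N-1_N1_N'/N$ and $Q(b)=I_N-b(b'\mathbb Mb)^{-1}b'\mathbb M$. The upper tail of the standard normal law is $\Psi$. The letters $c,C$ denote positive constants that may change from line to line.

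### 2.1 Technical Assumptions

Excess returns follow
$$
r_{it}=\mu_i+\beta_i'v_t+u_{it},\qquad \mu_i=\alpha_i+\beta_i'\lambda,\qquad i\le N,\ t\le T.
$$
The number $K$ of latent factors is fixed and known. We stack the variables into $\beta$ ($N\times K$), $V$ ($T\times K$) and $U$ ($N\times T$).

**Assumption 1** (returns).

(i) The variables $v_t\sim\mathcal N(0,I_K)$, $u_{it}\sim\mathcal N(0,\sigma_i^2)$ and $\alpha_i$ are mutually independent, with $c\le\sigma_i\le C$. The $\alpha_i$ have a common mean and $|\alpha_i|\le C$.

(ii) $\beta$ and $\lambda$ are nonrandom, $|\beta|_\infty+\|\lambda\|\le C$, and $\beta'\mathbb M\beta/N\succeq cI$.

(iii) $N,T\to\infty$, with $T\log N=o(N)$ and $N\le T^C$.

Let $\omega_{it}$ indicate that $r_{it}$ is observed, and let $\Omega=(\omega_{it})$. Write $T_i=\sum_t\omega_{it}$ and $\bar r_i=T_i^{-1}\sum_t\omega_{it}r_{it}$.

**Assumption 2** (reporting). The $\omega_{it}$ are Bernoulli($p_{it}$), independent of each other and of $(\alpha,V,U)$. With $D_t=\operatorname{diag}(p_{1t},\dots,p_{Nt})$,
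$$
\bar p_i:=\frac1T\sum_tp_{it}\ge c,\qquad B_t:=\frac1N\beta'D_t\beta\succeq cI\qquad\text{for all }i,t.
$$

The $p_{it}$ may equal zero or one, so deterministic entry and exit are allowed. We write $P=(p_{it})$ and $\bar D=T^{-1}\sum_tD_t$.

**Algorithm 1** (alpha tests after $k$ rounds, $1\le k\le\log N$).

S1. Set $a^{(0)}=\bar r$ and choose starting loadings $b^{(0)}$.

S2. Apply the following map $(a,b)\mapsto(a^+,b^+)$ a total of $k$ times:
$$
\hat v_t=\Big(\sum_i\omega_{it}b_ib_i'\Big)^{-1}\sum_i\omega_{it}b_i(r_{it}-a_i),
$$
$$
b_i^+=\Big(\sum_t\omega_{it}\hat v_t\hat v_t'\Big)^{-1}\sum_t\omega_{it}\hat v_t(r_{it}-a_i),\qquad
a_i^+=\bar r_i-\frac1{T_i}\sum_t\omega_{it}\hat v_t'b_i^+ .
$$

S3. From the final values, compute $\hat\lambda=(b'\mathbb Mb)^{-1}b'\mathbb Ma$ and $\hat\alpha=a-b\hat\lambda=Q(b)a$. Let $t_i=\hat\alpha_i/\hat s_i$, where
$$
\hat s_i^2=\frac1{T_i^2}\sum_t\omega_{it}(r_{it}-a_i-b_i'\hat v_t)^2(1-\hat v_t'\hat\Sigma^{-1}\hat\lambda)^2,\qquad\hat\Sigma=\frac1T\sum_t\hat v_t\hat v_t'.
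$$

S4. Test the hypotheses $\alpha_i\le0$ by B-H at a fixed level $\tau\in(0,1/2)$. That is, reject the $\mathcal R$ smallest p-values $\Psi(t_i)$, where $\mathcal R$ is the largest $j$ such that at least $j$ of them are at most $\tau j/N$.

To isolate the effect of shrinkage, we also consider the infeasible choice $a^{(0)}=\mu$. We call it *oracle centering* and use it only where stated.

**Assumption 3** (starting value). The matrix $b^{(0)}$ is a function of $(\Omega,V,U)$. For some invertible, possibly random $H$, the error $d=b^{(0)}H-\beta$ satisfies $|d|_2=O_P(T^{-1/2})$.

Any function of the observed demeaned returns meets the first requirement. The start used by GLX is the following.

**Assumption 4** (nuclear-norm start). We have $\min_{i,t}p_{it}\ge c$. The columns of $b^{(0)}/\sqrt N$ are the $K$ leading left singular vectors of
$$
\hat X\in\arg\min_X\ \tfrac12\sum_{i,t}\omega_{it}(r_{it}-a_i^{(0)}-X_{it})^2+\nu\|X\|_* .
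$$
The penalty $\nu$ is a function of $(\Omega,V,U)$, and $\nu=(1+o_P(1))\nu_0$ for some $\nu_0$ that depends only on $\Omega$. With probability tending to one, $(1+c)\|\Omega\circ U\|\le\nu\le C\sqrt N$.

In this normalization, GLX recommend 1.1 times the 95% quantile of a simulated copy of $\|\Omega\circ U\|$. Given $\Omega$, that norm is of order $\sqrt N$ and has $O_P(1)$ fluctuations, by Gaussian concentration. Their rule therefore qualifies when the simulation uses the true variances, or uniformly consistent estimates from the demeaned returns.

Under Assumption 4, the case $k=1$ is their latent-factor estimator, including its bias correction. See Section B.2, Scenario (ii), of their appendix.

**Proposition 1.** *Under either centering, Assumptions 1, 2 and 4 imply Assumption 3.*

Rates of this kind are known under uniform sampling (Chen et al., 2020) or with an entrywise constraint on $X$ (Klopp, 2014). We prove the version needed here, so that the counterexample rests on no unverified condition.

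### 2.2 Main Theoretical Results

#### 2.2.1 Expansion of the Refitted Alphas

Define an $N\times N$ matrix $S$ and an $N$-vector $m$ by
$$
S_{ij}=\frac1{NT\bar p_i}\sum_tp_{it}p_{jt}\,\beta_i'B_t^{-1}\beta_j,\qquad
m_i=\frac1{T\bar p_i}\sum_tp_{it}\beta_i'v_t .
$$
By Lemma 1, the eigenvalues of $S$ lie in $[0,1]$ and $S\beta=\beta$. **Let $\rho^2$ be the $(K+1)$th largest eigenvalue of $S$.** For $K=1$, $\rho$ is the maximal correlation between fund and date when $(i,t)$ is drawn with probability proportional to $\beta_i^2p_{it}$.

Write $Q=Q(\beta)$ and
$$
s_i^2=\frac{\sigma_i^2(1+\|\lambda\|^2)}{T\bar p_i},\qquad h_i=\frac{[QS^k(m-d\lambda)]_i}{s_i}. \tag{1}
$$

**Theorem 1.** *Under Assumptions 1–3, uniformly in $i$,*
$$
\hat\alpha_i-\alpha_i=\frac1{T_i}\sum_t\omega_{it}u_{it}(1-v_t'\lambda)+s_ih_i+o_P\big((T\log N)^{-1/2}\big), \tag{2}
$$
$$
t_i=\alpha_i/\hat s_i+z_i+h_i+o_P\big((\log N)^{-1/2}\big). \tag{3}
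$$
*The $z_i$ are i.i.d. standard normal and independent of $(\alpha,\Omega,V)$. Moreover, $\max_i|\hat s_i/s_i-1|=o_P(1/\log N)$ and $|h|_\infty=O_P(\rho^{2k-1})$. Under oracle centering, the same holds with $m$ replaced by zero.*

Theorem A.2 of GLX asserts (2) without the term $s_ih_i$. We call that statement the *oracle expansion*.

The additional term has two sources. The vector $m$ arises because funds are demeaned over different factor realizations. The vector $d\lambda$ is the error in the starting loadings, multiplied by the risk premia. A round multiplies each of them by $S$. Under homogeneous reporting, $S$ projects onto the span of $\beta$, which $Q$ then removes. In general, $S$ is not a projection.

#### 2.2.2 The Number of Rounds

For the lower bounds we use *sparse-skill alphas*: the $\alpha_i$ are i.i.d., equal to $1$ with probability $N^{-1/2}$ and to $0$ otherwise. For the upper bounds we use the signal condition of GLX (their Assumption A.4):
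$$
|\mathcal H|\xrightarrow{P}\infty,\quad\text{where }\mathcal H=\{i:\alpha_i\ge A_N\sqrt{\log N/T}\}\text{ for some }A_N\to\infty. \tag{4}
$$
Sparse-skill alphas satisfy (4).

**Theorem 2** (lower bound). *Suppose Assumptions 1–3 hold, with $\lambda=0$ and sparse-skill alphas. If $\rho^{4k+2}\log N\to\infty$, then*
$$
\liminf\mathbb P(\mathrm{FDP}\ge1-N^{-1/5})\ge\tfrac12,\qquad\text{and hence}\qquad\liminf\mathrm{FDR}\ge\tfrac12 .
$$

**Theorem 3** (upper bound). *Suppose Assumptions 1–3 hold and $\rho^{4k-2}\log N\to0$. Then the oracle expansion holds. If (4) also holds, then $\mathrm{FDP}\le\tau+o_P(1)$ and $\mathrm{FDR}\le\tau+o(1)$, and all funds in $\mathcal H$ are selected with probability tending to one.*

Both theorems apply to every admissible $(\beta,P)$. If $\rho^{4k+2}\log N$ diverges, $k$ rounds fail. If the same quantity vanishes, $k+1$ rounds succeed. All our negative results also hold for the alpha-screening version of B-H in GLX.

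**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $c\le\rho\le1-c$, the condition of Theorem 2 holds when $k-k^*\to-\infty$, and that of Theorem 3 holds when $k-k^*\to+\infty$.*

*(b) If $p_{it}=\phi_i\psi_t$, then $\rho=0$ and Theorem 3 applies with $k=1$. If $K=1$ and no loading is zero, only such patterns have $\rho=0$.*

Part (a) follows from $\rho^{4k}\log N=\rho^{4(k-k^*)}$, and part (b) from Lemma 1(c).

#### 2.2.3 A Counterexample with Two Cohorts

Theorem 2 uses only the demeaning error. We now evaluate the shrinkage error too.

Let $K=1$ and divide the funds into cohorts $j=1,2$, with $p_{it}=\pi_{jt}$ in cohort $j$. Suppose each cohort has at least $cN$ loadings above $c$ and at least $cN$ below $-c$. Let $\beta^{(j)}$ equal $\beta$ on cohort $j$ and zero elsewhere. With bars denoting time averages, put
$$
w_j=\frac{\|\beta^{(j)}\|^2}{\|\beta\|^2},\qquad
g_t=\frac{\pi_{2t}}{\bar\pi_2}-\frac{\pi_{1t}}{\bar\pi_1},\qquad
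\Lambda=\frac1T\sum_t\Big(\frac1{\pi_{2t}}-\frac1{\pi_{1t}}\Big),
$$
$$
l_t=\frac{\sqrt{w_1/w_2}}{\pi_{2t}}+\frac{\sqrt{w_2/w_1}}{\pi_{1t}},\qquad
\varsigma^2=\frac1T\sum_t(l_t-\bar l)^2,\qquad \kappa=\frac{\nu}{\|\beta\|}.
$$
Under Assumption 4, $c\le\kappa\le C$ with probability tending to one.

**Theorem 4.** *In this design, under Assumptions 1, 2 and 4,*
$$
\rho^2=\frac1T\sum_t\frac{g_t\,w_2\pi_{2t}}{w_1\pi_{1t}+w_2\pi_{2t}},\qquad
s_ih_i=\frac{\rho^{2k}W}{\sqrt T}\,(Q\beta^{(2)})_i ,
$$
*where*
$$
W=\frac1{\sqrt T}\sum_tg_tv_t+\lambda\kappa(\Lambda+\vartheta),\qquad|\vartheta|\le\varsigma+o_P(1).
$$
*Under oracle centering, the first term of $W$ is absent. In either case, if the alphas are sparse-skill and $\rho^{2k}|W|\sqrt{\log N}\xrightarrow{P}\infty$, then $\mathrm{FDP}\xrightarrow{P}1$.*

When $\varsigma=0$, the theorem identifies the shrinkage bias exactly to first order. In all examples, we take $N$ and $T$ to be divisible as needed.

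**Example 1.** The cohorts have equal size and $\sigma_i=1$. In each cohort, half the loadings are $1$ and half are $-1$. For $\epsilon\in(0,1)$, set
$$
\pi_{1t}=\tfrac12(1+\epsilon\iota_t),\qquad\pi_{2t}=\tfrac12(1-\epsilon\iota_t),
$$
where $\iota_t=1$ for $t\le3T/4$ and $\iota_t=-1$ afterwards. Substitution gives
$$
g_t=\frac{\epsilon(1-2\iota_t)}{1-\epsilon^2/4},\qquad
\rho^2=\frac{3\epsilon^2}{4-\epsilon^2},\qquad
\Lambda=\frac{2\epsilon}{1-\epsilon^2},\qquad\varsigma=0 .
$$

**Corollary 2.** *Consider Example 1 with fixed $\epsilon$, sparse-skill alphas, and Assumptions 1, 2 and 4. Let $k-k^*\to-\infty$, which includes the GLX choice $k=1$. Then $\mathrm{FDP}\xrightarrow{P}1$ for every fixed $\lambda$. Under oracle centering, the same holds for every fixed $\lambda\ne0$.*

For $k=1$, the shrinkage part of $|h_i|$ is
$$
\frac{3\kappa\,\epsilon^3}{(4-\epsilon^2)(1-\epsilon^2)}\cdot\frac{|\lambda|\sqrt{\bar p_i}}{\sqrt{1+\lambda^2}}+o_P(1).
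$$
For $\lambda\neq0$, it exceeds any given number of standard errors once $\epsilon$ is close enough to one. For small $\epsilon$ it is cubic, so simulations with mild heterogeneity would be unlikely to reveal it.

#### 2.2.4 Tolerable Heterogeneity

**Theorem 5.** *Let $k=1$ and let Assumptions 1, 2 and 4 hold. The conclusions of Theorem 3 hold in each of the following cases.*

*(a) $\max_{i,t}|p_{it}-p|\le\epsilon_N$ for some $p\in[c,1]$, and $\epsilon_N^6\log N\to0$.*

*(b) $\max_{i,t}|p_{it}-\phi_i\psi_t|\le\epsilon_N$ for some $\phi_i,\psi_t\in[c,1]$, and $\epsilon_N^4\log N\to0$.*

*Conversely, let $\epsilon_N\to0$, with $\epsilon_N^6\log N\to\infty$ in case (a) or $\epsilon_N^4\log N\to\infty$ in case (b). Then some one-factor design obeys the corresponding bound on $p_{it}$, satisfies (4), and has $\mathrm{FDP}\xrightarrow{P}1$.*

### 2.3 Additional Theoretical Results

#### 2.3.1 Equal Marginal Probabilities

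In Example 1, let $\beta_i=(-1)^i$, and assign funds to cohorts by independent fair coin tosses. Then $\mathbb E\omega_{it}=1/2$ for all $(i,t)$, and the rows of $\Omega$ are independent. Conditions (ii)–(v) of Assumption A.5 in GLX hold, as does its covariance bound on $\omega$. Its condition (i) is monotone in $\Omega$, so it holds whenever it holds for independent sampling at the constant rate $(1-\epsilon)/2$.

Given the tosses, $w_j\to1/2$ and $\varsigma\to0$ almost surely. The proof of Corollary 2 therefore applies conditionally, and the GLX procedure again has $\mathrm{FDP}\xrightarrow{P}1$. Thus a constant $\mathbb E\omega_{it}$ is not a sufficient notion of homogeneity. Serial dependence in reporting must also be restricted, as it is in the proof of their Lemma B.4.

#### 2.3.2 Reweighting by Fund or by Date

Take two cohorts of equal size, with loadings $\pm\sqrt5$ in the first and $\pm3$ in the second, and balanced signs. Let $(\pi_{1t},\pi_{2t})$ be $(3/4,1/4)$ for $t\le T/3$ and $(3/8,5/8)$ afterwards. Then $5/\pi_{2t}+9/\pi_{1t}=32$ at every date, so $\varsigma=0$. Also $\Lambda=8/45$ and $\rho^2=1/8$. Corollary 2 holds for this design with the same proof.

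Here every fund and every date has average reporting probability $1/2$. Weighting the first stage by the inverses of these averages only rescales the loss, so it cannot remove the bias.

#### 2.3.3 Entry and Exit

Arrange the dates on a circle, and let each fund report during $T/4$ consecutive dates. Give every starting date equally many funds, half with loading $\beta_0$ and half with $-\beta_0$. Take $\sigma_i=\sigma$, $\lambda=0$, $k=1$, and any start satisfying Assumption 3.

On vectors of the form $\beta_i\times(\text{a function of the starting date})$, $S$ applies a moving average of length $T/4$ and its adjoint. Hence $\rho\to\sin(\pi/4)/(\pi/4)\approx0.90$. The vector $m$ contains one further moving average, and $Q$ subtracts the overall mean.

The threefold convolution of the uniform density on $[0,1]$ has squared $L^2$ norm $11/20$. Therefore
$$
\operatorname{Var}(h_i)\to\Big(\frac{11}{20}-\frac14\Big)\frac{\beta_0^2}{\sigma^2}.
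$$
If the factor explains half of the return variance, the t-statistic of a zero-alpha fund converges to $\mathcal N(0,1.3)$. In this design even a single test has the wrong size.

## 3 Technical Proofs

Throughout, $\delta=T^{-1/2}$, $\ell=\log N$, $E=\Omega\circ U$ and $e=a^{(0)}-\mu$. Define
$$
x_t=(1,v_t')',\qquad\zeta_i=\frac1{T_i}\sum_t\omega_{it}u_{it}x_t,\qquad\eta_t=\frac1NB_t^{-1}\sum_j\omega_{jt}u_{jt}\beta_j .
$$
For $N$-vectors, let $\langle y,y^\dagger\rangle_D=y'\bar Dy^\dagger/N$ and $\gamma_t(y)=\beta'D_ty/N$. The orthogonal projection onto the span of $\beta$ in this inner product is $\Pi=\beta(\beta'\bar D\beta)^{-1}\beta'\bar D$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product.

We write $\tilde O(y)$ for a quantity bounded by $\ell^Cy$, uniformly in its indices, with probability tending to one. By Assumption 1(iii), $N^{-1/2}\le\delta$ for large $N$, and $\delta\ell^C\to0$ for every $C$. The lemmas are proved in Section 3.7.

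### 3.1 Proof of Theorem 1

**Step 1. Iteration.** The statistics $\hat\alpha$ and $\hat s$ are unchanged when $b^{(0)}$ is replaced by $b^{(0)}H$, so take $H=I$. Let $\Theta^{(j)}=(a^{(j)}-\mu,\ b^{(j)}-\beta)$ be the error after $j$ rounds. With probability tending to one, $|\Theta^{(0)}|_2+|e|_\infty\le\ell\delta$.

As long as its hypothesis holds, Lemma 3 gives
$$
\Theta^{(j)}=\zeta+S^j\Theta^{(0)}+\sum_{n=1}^{j-1}S^n\zeta+\sum_{n=0}^{j-1}S^n\mathrm{Rem}_{j-n},\qquad|\mathrm{Rem}_n|_\infty=\tilde O(\delta^2).
$$
For $j\le\ell$, both sums are $\tilde O(\delta^2)$ by Lemmas 1(b) and 2(d). Thus $|\Theta^{(j)}|_\infty\le C\ell\delta$, which verifies the hypothesis for the next round. By induction,
$$
\Theta^{(k)}=\zeta+S^k\Theta^{(0)}+\tilde O(\delta^2). \tag{5}
$$

**Step 2. The cross-sectional regression.** Let $(a,b)$ be the final values and $\lambda_+=(1,-\lambda')'$. Since $a=\alpha+b\lambda+\Theta^{(k)}\lambda_+$,
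$$
\hat\alpha-\alpha=Q(b)\Theta^{(k)}\lambda_+-b(b'\mathbb Mb)^{-1}b'\mathbb M\alpha .
$$
At every round, $a-\alpha$ and $b$ are functions of $(\Omega,V,U)$. Hence $b$ is independent of $\alpha$, and the last term is uniformly $O_P(N^{-1/2})=o_P((T\ell)^{-1/2})$.

Next, $|(Q(b)-Q)y|_\infty\le C|b-\beta|_\infty|y|_\infty$, and $Q\zeta=\zeta+\tilde O(\delta^2)$ by Lemma 2(d). Combining these facts with (5),
$$
Q(b)\Theta^{(k)}\lambda_+=\zeta\lambda_++QS^k(e-d\lambda)+\tilde O(\delta^2).
$$
Under oracle centering $e=0$. Otherwise $S^ke=S^km+\tilde O(\delta^2)$ by Lemma 2(d). This proves (2). Since $|m|_2+|d|_2=O_P(\delta)$ and $s_i\asymp\delta$, Lemma 1(b) gives $|h|_\infty=O_P(\rho^{2k-1})$.

**Step 3. Studentization.** By the preceding steps and Lemma 3, each of $a_i-\mu_i$, $b_i-\beta_i$, $\hat v_t-v_t$, $\hat\Sigma-I$ and $\hat\lambda-\lambda$ is $\tilde O(\delta)$. Hence
$$
T_i\hat s_i^2=\frac1{T_i}\sum_t\omega_{it}u_{it}^2(1-v_t'\lambda)^2+\tilde O(\delta)=\sigma_i^2(1+\|\lambda\|^2)+\tilde O(\delta).
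$$
The last equality uses Hoeffding's inequality after truncation at a power of $\ell$. Thus $\hat s_i/s_i=1+\tilde O(\delta)$.

Given $(\alpha,\Omega,V)$, the variables $\zeta_i'\lambda_+$ are independent centered normals with standard deviations $s_i(1+\tilde O(\delta))$. Let $z_i$ be their standardized values. Dividing (2) by $\hat s_i$ gives (3). ∎

### 3.2 Proof of Theorem 2

Choose $y$ with $Sy=\rho^2y$, $\Pi y=0$ and $\langle y,y\rangle_D=1$. The range of $I-Q$ is the span of $\beta$, and $S$ is self-adjoint. Therefore
$$
\langle y,QS^km\rangle_D=\rho^{2k}\langle y,m\rangle_D=\frac{\rho^{2k}}T\sum_t\gamma_t(y)'v_t .
$$
This is a centered normal variable. By $B_t\succeq cI$ and Lemma 1(a), its variance is
$$
\frac{\rho^{4k}}{T^2}\sum_t\|\gamma_t(y)\|^2\ge\frac{c\rho^{4k}}T\langle y,Sy\rangle_D=\frac{c\rho^{4k+2}}T .
$$
Since $\lambda=0$, the Cauchy–Schwarz inequality gives $|h|_2\ge c\rho^{2k+1}|Z|$ for a standard normal $Z$. So there is a nonrandom $\Gamma_N\to\infty$ with $\mathbb P(\ell|h|_2^2\ge2\Gamma_N)\to1$.

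The vector $h$ is linear in $V$, so $h$ and $-h$ have the same law. Its positive part $h_+$ therefore satisfies
$$
\mathbb P(\ell|h_+|_2^2\ge\Gamma_N)\ge\tfrac12-o(1).
$$
Apply Lemma 4 with $\underline h_i=\min\{(h_i)_+,\sqrt{\ell/2}\}$, which is independent of $z$. Because $|h|_\infty=O_P(1)$, the truncation is inactive with probability tending to one. ∎

### 3.3 Proof of Theorem 3

Theorem 1 gives $|h|_\infty=o_P(\ell^{-1/2})$, and the oracle expansion follows. The rest of the proof uses only this bound on $h$.

With probability tending to one, every $i\in\mathcal H$ has $t_i\ge\sqrt{2\ell}$, and hence $\Psi(t_i)\le1/N\le\tau|\mathcal H|/N$. All these funds are then selected, so $\mathcal R\xrightarrow{P}\infty$.

Define $\hat x$ by $\Psi(\hat x)=\tau\mathcal R/N$. Then $0<\hat x\le\sqrt{2\ell}$ with probability tending to one. By (3), a falsely selected fund has $z_i\ge\hat x-o_P(\ell^{-1/2})$. By (11) below, it has $\Psi(z_i)\le(1+o_P(1))\tau\mathcal R/N$.

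The $\Psi(z_i)$ are i.i.d. uniform. Chebyshev's inequality on a geometric grid shows that, whenever $Ny_N\to\infty$,
$$
\sup_{y\ge y_N}\frac{\#\{i:\Psi(z_i)\le y\}}{Ny}\le1+o_P(1).
$$
Choose such a $y_N$ with $\mathbb P(\tau\mathcal R/N\ge y_N)\to1$. The number of false selections is then at most $(1+o_P(1))\tau\mathcal R$. The FDR bound follows because $\mathrm{FDP}\le1$. ∎

### 3.4 Proof of Proposition 1

Let $X_0=\beta V'$ and $\Delta=\hat X-X_0$. Let $L$ and $R$ hold the $K$ left and right singular vectors of $X_0$. With probability tending to one, its nonzero singular values are of order $\sqrt{NT}$. Put
$$
\mathcal P_\perp F=(I-LL')F(I-RR'),\qquad\mathcal PF=F-\mathcal P_\perp F,\qquad\Xi=(\omega_{it}/p_{it}-1).
$$
As in Lemma 2(a), $\|\Xi\|\le C\sqrt N$ with probability tending to one. We repeatedly use the following bound for vectors $y,y^\dagger$:
$$
\|F\circ(yy^{\dagger\prime})\|\le\|F\|\,|y|_\infty|y^\dagger|_\infty. \tag{6}
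$$
Write $n_1=\|\Omega\circ\Delta\|_F$ and $n_2=\|\mathcal P_\perp\Delta\|_*$.

**Step 1. Sampling is injective on the range of $\mathcal P$.** Any $F$ in this range can be written as $F_1V'+\beta F_2'$ with $\beta'F_1=0$. Then $\|F\|_F^2\asymp T\|F_1\|_F^2+N\|F_2\|_F^2$.

Expand $\sum_{i,t}(\omega_{it}-p_{it})F_{it}^2$. By Lemma 2(b), the two square terms are $\tilde O(\delta)T\|F_1\|_F^2$ and $\tilde O(\delta)N\|F_2\|_F^2$. By (6), the cross term is $\tilde O(\sqrt N)\|F_1\|_F\|F_2\|_F$. All three are $\tilde O(\delta)\|F\|_F^2$, uniformly in $F$. Since $p_{it}\ge c$, it follows that $\|\Omega\circ F\|_F\ge c\|F\|_F$.

Apply this to $F=\mathcal P\Delta$, which has rank at most $2K$ and satisfies $\|\Omega\circ F\|_F\le n_1+n_2$. We obtain
$$
\|\Delta\|_*\le C(n_1+n_2). \tag{7}
$$

**Step 2. The rate.** Compare the objective at $\hat X$ and at $X_0$. Use
$$
\|\hat X\|_*\ge\|X_0\|_*+\langle LR',\Delta\rangle+n_2,\qquad\langle\mathcal P_\perp E,\Delta\rangle\le\|E\|n_2 .
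$$
With $A=\mathcal PE-\nu LR'$, this gives
$$
\tfrac12n_1^2+(\nu-\|E\|)n_2\le\langle A,\Delta\rangle+\|e1_T'\|_F\,n_1 .
$$
Here $\nu-\|E\|\ge c\sqrt N$, $\|e1_T'\|_F=O_P(\sqrt N)$ and $\|A\|_F\le C\sqrt N$. Moreover,
$$
A=\big[EV(V'V)^{-1}\big]V'+\beta\big[E'\beta(\beta'\beta)^{-1}\big]'+\beta A_0V',\qquad\|A_0\|\le C\delta .
$$
The rows of the two bracketed matrices are $\tilde O(\delta)$ by Lemma 2(b). Thus (6) gives $\|\Xi\circ A\|=\tilde O(\delta\sqrt N)$. Consequently,
$$
\langle A,\Delta\rangle=\sum_{i,t}\frac{A_{it}}{p_{it}}\omega_{it}\Delta_{it}-\langle\Xi\circ A,\Delta\rangle\le C\sqrt N\,n_1+o_P(\sqrt N)\|\Delta\|_* .
$$
By (7), $\tfrac12n_1^2+c\sqrt N\,n_2\le O_P(\sqrt N)\,n_1$. Hence
$$
\|\Delta\|_*=O_P(\sqrt N). \tag{8}
$$

Let $\hat L,\hat R$ hold the $K$ leading singular vectors of $\hat X$. The perturbation bound of Wedin (1972) gives
$$
\|\hat L\hat L'-LL'\|+\|\hat R\hat R'-RR'\|\le C\|\Delta\|/\sqrt{NT}=O_P(\delta).
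$$
Take $H=\hat L'\beta/\sqrt N$, which is invertible with probability tending to one. Then $d=-(I-\hat L\hat L')\beta$ and $|d|_2=O_P(\delta)$. This proves the proposition. We use this choice of $H$ in Theorems 4 and 5.

**Step 3. Two relations for later use.** We have
$$
-dV'V+(I-\hat L\hat L')\Delta V=(I-\hat L\hat L')\hat XV=(I-\hat L\hat L')\hat X(I-\hat R\hat R')V .
$$
By Weyl's inequality, $\|(I-\hat L\hat L')\hat X\|\le\|\Delta\|$. The right side therefore has norm $O_P(\sqrt N)$. Since $V'V/T=I+O_P(\delta)$,
$$
\big|d-(I-LL')\Delta V/T\big|_2=O_P(\delta^2). \tag{9}
$$

The optimality condition for $\hat X$ is
$$
\Omega\circ\Delta=E-\Omega\circ(e1_T')-\nu G, \tag{10}
$$
where $G$ is a subgradient of the nuclear norm at $\hat X$. Every such $G$ satisfies $\|G\|\le1$, $G\hat R=\hat L$ and $G'\hat L=\hat R$. It follows that $\|(I-LL')GV\|=O_P(1)$.

For $K=1$, choose the sign so that $\hat L'L\ge0$. Since $\hat R$ is a positive multiple of $X_0'\hat L+\Delta'\hat L$, we get $\|\hat R-R\|=O_P(\delta)$. Hence $\|G'L-R\|=O_P(\delta)$. ∎

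### 3.5 Proof of Theorem 4 and Corollary 2

**Step 1. Reduction to one contrast.** The range of $S$ lies in the plane $\mathcal V$ spanned by $\beta^{(1)}$ and $\beta^{(2)}$. Let
$$
f=\beta^{(2)}/\|\beta^{(2)}\|^2-\beta^{(1)}/\|\beta^{(1)}\|^2 .
$$
Then $f'\beta=0$, $f'\beta^{(2)}=1$ and $|f|_\infty\le C/N$.

The vector $\bar D^{-1}f$ lies in $\mathcal V$ and is orthogonal to $\beta$ for $\langle\cdot,\cdot\rangle_D$. By self-adjointness it is an eigenvector of $S$ with eigenvalue $\rho^2$, so $f'S=\rho^2f'$. Evaluating $f'S\beta^{(2)}$ gives the formula for $\rho^2$.

Every $y\in\mathcal V$ differs from $(f'y)\beta^{(2)}$ by a multiple of $\beta$. Hence
$$
QS^k(m-d\lambda)=\rho^{2k}(f'm-\lambda f'd)\,Q\beta^{(2)},\qquad f'm=\frac1T\sum_tg_tv_t .
$$

**Step 2. The shrinkage.** By (9), $Tf'd=f'\Delta V+O_P(1)$. We test (10) against the matrix $J=(f_iv_t/p_{it})$. By (6) and (8),
$$
f'\Delta V=\langle J,\Omega\circ\Delta\rangle-\langle\Xi\circ(fV'),\Delta\rangle=\langle J,\Omega\circ\Delta\rangle+\tilde O(1).
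$$
A variance calculation gives $\langle J,E\rangle=O_P(\sqrt{T/N})$. By Lemma 2(b) and (c),
$$
\langle J,\Omega\circ(e1_T')\rangle=\sum_if_ie_i\sum_t\omega_{it}v_t/p_{it}=\tilde O(1).
$$
Therefore $Tf'd=-\nu\langle J,G\rangle+\tilde O(1)$.

An orthonormal basis of $\mathcal V$ is
$$
L=\beta/\|\beta\|,\qquad L_\perp=\big(\sqrt{w_1/w_2}\,\beta^{(2)}-\sqrt{w_2/w_1}\,\beta^{(1)}\big)/\|\beta\|,
$$
and $R=V/\|V\|$. The columns of $J$ lie in $\mathcal V$. Expanding them in this basis,
$$
\|\beta\|\langle J,G\rangle=L'G\big[V\circ(1/\pi_2-1/\pi_1)\big]+\bar l\,L_\perp'GV+L_\perp'G\big[V\circ(l-\bar l)\big].
$$
The first term is $\sqrt T(\Lambda+o_P(1))$, because $G'L=R+O_P(\delta)$. The second is $O_P(1)$. The third is at most $\|V\circ(l-\bar l)\|=\sqrt T(\varsigma+o_P(1))$ in absolute value, because $\|G\|\le1$.

Thus $-\sqrt Tf'd=\kappa(\Lambda+\vartheta)$ with $|\vartheta|\le\varsigma+o_P(1)$. This gives the formula for $W$.

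**Step 3. False discoveries.** For a nonrandom scalar $\varpi$, $(Q\beta^{(2)})_i$ equals $-\varpi\beta_i$ in cohort 1 and $(1-\varpi)\beta_i$ in cohort 2. One of the two coefficients is at least $1/2$ in absolute value. So there are nonrandom sets $I_+$ and $I_-$, each of size at least $cN$, with $\pm(Q\beta^{(2)})_i\ge c$ on $I_\pm$.

Suppose $\rho^{2k}|W|\sqrt\ell\xrightarrow{P}\infty$, and let $M_N\to\infty$ slowly enough. With probability tending to one, $h_i\ge M_N/\sqrt\ell$ throughout $I_+$ or throughout $I_-$. Apply Lemma 4 to each of these two events, with $\underline h_i=M_N\ell^{-1/2}1\{i\in I_\pm\}$. This proves Theorem 4.

For Corollary 2, note that $\rho^{2k}\sqrt\ell\to\infty$ and
$$
W=T^{-1/2}\sum_tg_tv_t+\lambda\Lambda\nu_0/\|\beta\|+o_P(1).
$$
The first term is normal with a fixed positive variance and is independent of $\nu_0$. Hence $1/|W|=O_P(1)$. Under oracle centering the first term is absent, and the second is bounded away from zero when $\lambda\ne0$. Theorem 4 applies in both cases. ∎

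### 3.6 Proof of Theorem 5

**Sufficiency.** By Section 3.3, it is enough to show $|h|_\infty=o_P(\ell^{-1/2})$. Write $\epsilon=\epsilon_N$ and $S_1=S-\Pi$. Then $QS=QS_1$ and $S_1\beta=0$. By Lemma 1(c), $|S_1y|_\infty\le C\epsilon^2|y|_1$. This gives $|h|_\infty=O_P(\epsilon^2)$ and proves (b).

For (a) we need one more factor of $\epsilon$. With $\bar v=T^{-1}\sum_tv_t$, a variance calculation gives $|m-\beta\bar v|_1=O_P(\epsilon\delta)$. Hence $|S_1m|_\infty=O_P(\epsilon^3\delta)$.

By (9), $S_1d=S_1\Delta V/T+O_P(\delta^2)$. By (10),
$$
p\Delta=E-\Omega\circ(e1_T')-\nu G-(\Omega-P)\circ\Delta-(P-p1_N1_T')\circ\Delta .
$$
Multiply on the right by $V/T$ and consider the five terms.

1. Given $(\Omega,V)$, the rows of $EV/T$ are independent centered normals with variance $O_P(\delta^2)$. So $|S_1EV/T|_\infty=\tilde O(\delta^2)$.
2. The rows of the second term are $e_iT^{-1}\sum_t\omega_{it}v_t'=\tilde O(\delta^2)$.
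3. In the third term, $S_1$ removes the part in the span of $\beta$, and $|\nu(I-LL')GV/T|_2=O_P(\delta^2)$.
4. For every sign vector $y$ and column $V_j$ of $V$, (6) and (8) give $y'[(\Omega-P)\circ\Delta]V_j=\tilde O(N)$. So the fourth term has $|\cdot|_1$ norm $\tilde O(\delta^2)$.
5. The fifth term has $|\cdot|_2$ norm at most $\epsilon\|\Delta\|_F\|V\|/(T\sqrt N)=O_P(\epsilon\delta)$.

Together, $|h|_\infty=O_P(\epsilon^3)+\tilde O(\delta)$, which proves (a).

**Sharpness.** For (a), use Example 1 with $\epsilon=\epsilon_N$, $\lambda=0$ and sparse-skill alphas. Then $\rho^2\asymp\epsilon^2$, and $W$ is a centered normal with standard deviation of order $\epsilon$. Theorem 4 applies when $\epsilon^6\ell\to\infty$.

For (b), keep the same cohorts, loadings and alphas, and take $\lambda=1$. Let $\pi_{2t}=1/4$. Let $\pi_{1t}$ be $1/2$ in the first half of the sample and $1/2+\epsilon$ in the second. Then
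$$
|g_t|=\frac{\epsilon}{1+\epsilon},\qquad\rho^2=\frac{2\epsilon^2}{3(1+\epsilon)(3+4\epsilon)},\qquad\Lambda\to2,\qquad\varsigma\to0 .
$$
Thus $W=2\kappa+o_P(1)$, and Theorem 4 applies when $\epsilon^4\ell\to\infty$. ∎

### 3.7 Technical Lemmas

Assumptions 1 and 2 are in force throughout.

**Lemma 1.**

*(a) $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$ and has eigenvalues in $[0,1]$. Also $S\beta=\beta$ and $\langle y,Sy\rangle_D=T^{-1}\sum_t\gamma_t(y)'B_t^{-1}\gamma_t(y)$.*

*(b) For all $n\ge1$, $|S^ny|_\infty\le C|y|_2$ and $|QS^ny|_\infty\le C\rho^{2n-1}|y|_2$.*

*(c) If $|p_{it}-\phi_i\psi_t|\le\epsilon$ with $\phi_i,\psi_t\in[c,1]$, the entries of $S-\Pi$ are at most $C\epsilon^2/N$ in absolute value. Exact product form implies $\rho=0$. The converse holds if $K=1$ and no loading is zero.*

*Proof.* (a) We have $\bar DS=(NT)^{-1}\sum_tD_t\beta B_t^{-1}\beta'D_t$. This gives self-adjointness, positivity and both identities. The upper bound follows from $\gamma_t(y)'B_t^{-1}\gamma_t(y)\le y'D_ty/N$, which holds because the left side is the squared length of a projection of $D_t^{1/2}y/\sqrt N$.

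(b) The entries of $S$, $\Pi$ and $I-Q$ are $O(1/N)$, and $\langle y,y\rangle_D\asymp|y|_2^2$. The first bound follows from (a).

For the second, $QS^n\Pi=0$, so we may assume $\Pi y=0$. Put $y^\dagger=S^{n-1}y$. Since $(Sy^\dagger)_i=(T\bar p_i)^{-1}\sum_tp_{it}\beta_i'B_t^{-1}\gamma_t(y^\dagger)$, the Cauchy–Schwarz inequality gives
$$
|Sy^\dagger|_\infty^2\le C\langle y^\dagger,Sy^\dagger\rangle_D\le C\rho^{4n-2}|y|_2^2 .
$$

(c) Let $C_t=(I-\Pi)'D_t\beta$. Since $(I-\Pi)\bar D^{-1}=\bar D^{-1}(I-\Pi)'$,
$$
S-\Pi=(I-\Pi)S(I-\Pi)=\frac1{NT}\bar D^{-1}\sum_tC_tB_t^{-1}C_t' .
$$
Because $(I-\Pi)'\bar D\beta=0$, we may replace $D_t$ in $C_t$ by $D_t-(\psi_t/\bar\psi)\bar D$. The entries of this matrix are $O(\epsilon)$, so $|C_t|_\infty\le C\epsilon$. Under exact product form, $C_t=0$.

Conversely, $\rho=0$ forces every $C_t$ to vanish. For $K=1$, this makes $D_t\beta$ a multiple of $\bar D\beta$. If no loading is zero, that is product form. ∎

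**Lemma 2.** *The following bounds hold, the inequalities with probability tending to one.*

*(a) $c\sqrt N\le\|E\|\le C\sqrt N$ and $\|\Omega-P\|\le C\sqrt N$. Also $x_t$ and $u_{it}$ are $\tilde O(1)$.*

*(b) $|\zeta|_\infty+|e|_\infty\le C\delta\sqrt\ell$, $|e|_2=O_P(\delta)$, and $\eta_t=\tilde O(\delta)$. Each of the following is $\tilde O(\delta)$:*
$$
\frac{T_i}T-\bar p_i,\qquad\frac1T\sum_t(\omega_{it}-p_{it})v_tv_t',\qquad\frac1N\sum_j(\omega_{jt}-p_{jt})\beta_j\beta_j' .
$$

*(c) Uniformly over any $N^C$ nonrandom, uniformly bounded sequences $(c_t)$,*
$$
\frac1T\sum_tc_t(\omega_{it}x_tx_t'-p_{it}I)=\tilde O(\delta),\qquad\frac1T\sum_tc_t\omega_{it}u_{it}x_t=\tilde O(\delta).
$$

*(d) Each of the following is $\tilde O(\delta^2)$:*
$$
\frac1T\sum_t\omega_{it}u_{it}\eta_t,\quad\frac1T\sum_t\omega_{it}x_t\eta_t',\quad|S\zeta|_\infty,\quad|(I-Q)\zeta|_\infty,\quad|S(\bar r-\mu-m)|_\infty .
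$$

*Proof.* An $N\times T$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt N+\sqrt T)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Together with $\|E\|\ge\|E\|_F/\sqrt T$ and Gaussian tail bounds, this gives (a).

We use Bernstein's inequality in the following form. An average of $n\ge\ell$ independent centered variables with sub-exponential norms at most $M$ is at most $CM\sqrt{\ell/n}$ in absolute value, except with probability $N^{-C'}$. Here $C'$ can be made arbitrarily large by increasing $C$. A union bound then gives (b) and (c). For $|e|_2$, use $\mathbb E(e_i^2\mid\Omega)\le C/T_i$.

In the first two expressions of (d), the summands are independent over $t$. They have sub-exponential norm $O(N^{-1/2})$ and mean $O(1/N)$, so the averages are $\tilde O(\delta^2)$.

The next two expressions average the rows of $\zeta$ with weights $O(1/N)$. Given $(\Omega,V)$, these rows are independent centered normals of variance $O(\delta^2)$, on an event of probability tending to one.

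Finally,
$$
\bar r_j-\mu_j-m_j=\frac1{T\bar p_j}\sum_t\big[(\omega_{jt}-p_{jt})\beta_j'v_t+\omega_{jt}u_{jt}\big]+\tilde O(\delta^2).
$$
Given $V$, the summands are centered and independent over $(j,t)$. Applying $S$ to the sum gives $\tilde O((NT)^{-1/2})$. ∎

**Lemma 3** (one round). *Let $\Theta=(a-\mu,\ b-\beta)$, with rows $\theta_i'$, and define $\Theta^+$ likewise. Uniformly over all $(a,b)$ with $|\Theta|_2+|a-\mu|_\infty\le\ell^2\delta$,*
$$
|\Theta^+-\zeta-S\Theta|_\infty=\tilde O(\delta^2),\qquad\max_t\|\hat v_t-v_t\|=\tilde O(\delta).
$$

*Proof.* The argument is deterministic on the event of Lemma 2, so $(a,b)$ may depend on the data.

*Cross-sectional regressions.* Let $q_t=\hat v_t-v_t$ and $\hat B_t=N^{-1}\sum_j\omega_{jt}b_jb_j'=B_t+\tilde O(\delta)$. Define
$$
y_t=\frac1NB_t^{-1}\sum_jp_{jt}\beta_j\,\theta_j'x_t=\tilde O(\delta).
$$
Since $r_{jt}-a_j=b_j'v_t+u_{jt}-\theta_j'x_t$,
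$$
\begin{aligned}
\hat B_tq_t=B_t(\eta_t-y_t)&+\frac1N\sum_jE_{jt}(b_j-\beta_j)-\frac1N\sum_j(\omega_{jt}-p_{jt})\beta_j\theta_j'x_t\\
&-\frac1N\sum_j\omega_{jt}(b_j-\beta_j)\theta_j'x_t .
\end{aligned}
$$
For an $N\times T$ matrix $F$ and any array $Y$ with $N$ rows, $|F'Y/N|_2\le\|F\|\,|Y|_2/\sqrt{NT}$. By Lemma 2(a), the first two sums therefore have root mean square $\tilde O(\delta^2)$ over $t$. The third sum is $\tilde O(\delta^2)$ by the Cauchy–Schwarz inequality. Thus
$$
q_t=\eta_t-y_t+\varrho_t,\qquad|\varrho|_2=\tilde O(\delta^2).
$$
Since $|\varrho|_\infty\le\sqrt T|\varrho|_2$, we also have $|q|_\infty=\tilde O(\delta)$.

We next claim that
$$
\frac1{T_i}\sum_t\omega_{it}u_{it}q_t=\tilde O(\delta^2),\qquad
-\frac1{T_i}\sum_t\omega_{it}x_t\,\beta_i'q_t=\sum_jS_{ij}\theta_j+\tilde O(\delta^2).
$$
In both expressions, $\varrho_t$ contributes $\tilde O(\delta^2)$ by the Cauchy–Schwarz inequality, and $\eta_t$ does so by Lemma 2(d).

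For $y_t$, exchange the sums over $j$ and $t$. In the first expression, the coefficient of $\theta_j/N$ is $\tilde O(\delta)$ by Lemma 2(c). In the second, the same lemma shows that this coefficient is
$$
\frac1{T_i}\sum_t\omega_{it}p_{jt}(\beta_i'B_t^{-1}\beta_j)\,x_tx_t'=NS_{ij}I+\tilde O(\delta).
$$
This proves the claim.

*Time-series regressions.* We have
$$
r_{it}-a_i=\beta_i'\hat v_t+u_{it}-\beta_i'q_t-(a_i-\mu_i).
$$
Also $T_i^{-1}\sum_t\omega_{it}\hat v_t\hat v_t'=I+\tilde O(\delta)$ and $T_i^{-1}\sum_t\omega_{it}\hat v_t=\tilde O(\delta)$. With the first part of the claim, these give
$$
b_i^+-\beta_i=\frac1{T_i}\sum_t\omega_{it}v_t(u_{it}-\beta_i'q_t)+\tilde O(\delta^2).
$$
In particular, $b_i^+-\beta_i=\tilde O(\delta)$. The definition of $a_i^+$ then yields
$$
a_i^+-\mu_i=\frac1{T_i}\sum_t\omega_{it}(u_{it}-\beta_i'q_t)+\tilde O(\delta^2).
$$
Stack the last two displays and apply the second part of the claim. ∎

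The last lemma, and Section 3.3, use the following bounds for $x,y\ge0$:
$$
e^{xy-y^2/2}\le\Psi(x-y)/\Psi(x)\le e^{(1+x)y}. \tag{11}
$$
The lower bound follows by shifting the normal density. The upper bound holds because the normal hazard rate is increasing and is at most $1+x$ at $x\ge0$.

**Lemma 4.** *Suppose (3) holds with sparse-skill alphas. Let $\underline h\in[0,\sqrt{\ell/2}]^N$ be independent of $z$, and let $\Gamma_N\to\infty$ be nonrandom. Let $\mathcal E$ be an event on which $\ell|\underline h|_2^2\ge\Gamma_N$, and on which $h_i\ge\underline h_i$ whenever $\underline h_i>0$. Then*
$$
\mathbb P\big(\mathcal E\cap\{\mathrm{FDP}<1-N^{-1/5}\}\big)\to0 .
$$
*This also holds if some funds with negative t-statistics are screened out before B-H is applied.*

*Proof.* Put $x=\sqrt{\ell/2}$, so that $N\Psi(x)=N^{3/4+o(1)}$. Let $n$ count the funds with $\underline h_i>0$ and $z_i\ge x-\underline h_i$. Given $\underline h$, this is a sum of independent indicators. By (11), its conditional mean is at least
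$$
\Psi(x)\sum_{i:\underline h_i>0}e^{x\underline h_i/2}\ge\Psi(x)\sum_i\frac{x^2\underline h_i^2}8=\frac{N\Psi(x)\,\ell|\underline h|_2^2}{16}.
$$
The remaining statements hold on $\mathcal E$, outside an event of vanishing probability. By Chebyshev's inequality, $n\ge N\Psi(x)\Gamma_N/32$. Since $\alpha_i\ge0$, (3) shows that each counted fund has $t_i\ge x-1/x>0$. By (11), its p-value is at most $\exp(2)\Psi(x)$, which is at most $\tau n/N$ for large $N$.

Hence B-H selects at least $n\ge N^{3/4-o(1)}$ funds. Screening retains these funds and lowers the divisor $N$, so the same is true after screening. At most $2\sqrt N$ funds have positive alpha. Therefore $\mathrm{FDP}\ge1-N^{-1/4+o(1)}$. ∎
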